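\documentclass[a4paper]{article}

\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{cor*}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{rem*}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\KL}{\mathrm{KL}}

\title{On the Complexity of Ensemble Compatibility\\for Conditional Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Machine learning systems often average the predictions of several models.
Even if each model derives $p(x|y)$ and $p(y|x)$ from a joint distribution,
the averaged conditionals generally have no joint.
We ask which pairs of conditionals can arise from such an ensemble,
and give an exact answer.
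The two conditionals must have the same zeroes,
and their entrywise maximum must sum to less than $|S|+|T|-1$
on every subtable $S\times T$ with at least two rows and two columns.
For probability tables, this can be checked in polynomial time.
For conditionals encoded as arithmetic circuits,
the problem is PSPACE-complete when all probabilities are non-zero,
and EXP-complete in general.
Ordinary compatibility is respectively co-NP-complete and PSPACE-complete in these two cases.
The EXP-hardness comes from the interaction of zeroes with denominators:
given a common denominator, the problem is PSPACE-complete again.
Finally, any pair that is far from all ensembles
fails the criterion on a small subtable.
\end{abstract}

\section{Introduction}

Conditionals $p(x|y)$ and $p(y|x)$ are compatible
if one joint distribution gives rise to both \citep{arnold1989}.
This is a demanding requirement.
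The compatible pairs satisfy a polynomial equation
for every loop in their support \citep{slavkovic2006}.
When the conditionals are encoded as circuits,
\citet{emerson2026} shows that deciding compatibility is
co-NP-complete for non-zero probabilities and PSPACE-complete otherwise.
He concludes that flexible, tractable models
should be expected to show some incoherence.

However, incoherence can also be produced entirely from coherent parts.
It is common to average the outputs of separately trained networks \citep{lakshminarayanan2017},
or of the exponentially many networks defined by dropout \citep{gal2016}.
Averaging does not preserve the loop equations,
so an ensemble can fail the compatibility test when each of its members passes.
Given a pair of conditionals,
can we tell whether it is an average of compatible pairs?

Earlier work on incompatible conditionals has looked for
a single joint that fits them as well as possible
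\citep[for example:][]{arnold1998,mure2017}.
We have not found the question above posed,
either for tables or for circuits.
Its closest relative is in the theory of discrete choice.
If we regard each row and column of $\X\times\Y$ as a menu,
an ensemble is a mixed logit model,
and such models fill the relative interior of a random utility polytope
\citep{mcfadden2000,saito2018}.
The inequalities of that polytope depend on the menus.
They are known when every subset is a menu \citep{falmagne1978}.
When the menus are the two-element sets,
one obtains the linear ordering polytope, over which optimisation is NP-hard.

Our first result is a complete description for rows and columns.
Up to boundary cases, which we also determine,
a pair is an average of compatible pairs iff
the matrix $\max\{p(x|y),p(y|x)\}$
lies in the forest polytope of \citet{edmonds1971}.
The same inequalities determine whether a model can be improved
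against every possible true distribution at once.

We then classify the succinct problem.
It is PSPACE-complete for non-zero conditionals and EXP-complete in general,
so in the general case no polynomial-time algorithm exists, unconditionally.
With zeroes and a common denominator, as in fixed-point arithmetic,
it is PSPACE-complete.
Lastly, for square tables, we show that passing all tests of size at most $k\times k$
puts a pair within distance $1/k$ of an ensemble,
which is optimal up to a constant factor.

\section{Ensembles of Conditional Distributions}
\label{sec:ens}

Let $\X$ and $\Y$ be finite sets, treated as disjoint,
and call them the two \textit{sides} of $V=\X\cup\Y$.
A \textit{pair} $p$ consists of normalised distributions
$p(\cdot|x)$ for all $x\in\X$ and $p(\cdot|y)$ for all $y\in\Y$.
It is \textit{compatible} if these are the conditionals
of a joint with non-zero marginals.
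For normalised conditionals, this is strong compatibility in the sense of \citet{emerson2026}.

\begin{defn}
A pair $p$ is \textbf{ensemble compatible}
if there are finitely many compatible pairs $p_i$
and weights $\lambda_i>0$ summing to~1, such that
$p(x|y)=\sum_i\lambda_ip_i(x|y)$ and $p(y|x)=\sum_i\lambda_ip_i(y|x)$.
\end{defn}

We view each point $(x,y)$ as an edge $e=\{x,y\}$
of the complete bipartite graph on~$V$, and write
\[
p_x(e)=p(y|x),\qquad p_y(e)=p(x|y),\qquad w(e)=\max\{p_x(e),p_y(e)\}.
\]
A pair has \textit{matching zeroes} if $p_x(e)=0$ exactly when $p_y(e)=0$.

\begin{defn}
A set $U\subseteq V$ is a \textbf{block}
if it has at least two elements on each side.
The \textbf{slack} of any set $U\subseteq V$ is
\begin{equation}
\sigma(U)\;=\;|U|-\sum_{e\subseteq U}w(e)
\;=\;\sum_{e\,:\,e\cap U\neq\emptyset}\;\min_{v\in e\cap U}p_v(e).
\label{eqn:slack}
\end{equation}
\end{defn}

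The two expressions agree because $|U|=\sum_{v\in U}\sum_{e\ni v}p_v(e)$.
The second shows that slack is non-negative and concave in~$p$.
A non-empty set that is not a block contains at most $|U|-1$ edges,
so its slack is always at least~1.

We define the distance between two pairs as the largest total variation distance
between corresponding conditionals.
For pairs $p,p'$ at distance $\varepsilon$, summing
$w'(e)-w(e)\leq\sum_{v\in e}\max\{0,p'_v(e)-p_v(e)\}$
over $e\subseteq U$, and using symmetry, gives
\begin{equation}
|\sigma_p(U)-\sigma_{p'}(U)|\leq\varepsilon|U|.
\label{eqn:perturb}
\end{equation}

\begin{thm}
A pair is ensemble compatible iff it has matching zeroes
and $\sigma(U)>1$ for every block~$U$.
It is a limit of ensemble compatible pairs iff $\sigma(U)\geq1$ for every block~$U$.
\label{thm:crit}
\end{thm}

For example, let the variables be binary.
Suppose $p(y|x)$ makes them agree with probability~$a$,
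and $p(x|y)$ makes them agree with probability~$b$, where $0<a,b<1$.
Compatibility requires $a=b$.
The only block has slack $2-2|a-b|$,
so ensemble compatibility holds iff $|a-b|<\frac12$.

As a second example, take the incompatible $3\times3$ pair of \citet{arnold1998},
which Emerson uses to illustrate non-local constraints.
Both conditionals are supported on the same six-cycle,
and no probability exceeds~$\frac23$.
Every block has slack at least $|U|/3>1$, so this pair is ensemble compatible.

The criterion also has a meaning that does not mention ensembles.
For pairs $r$ and $p$, let
$\KL(r\|p)=\sum_{v\in V}\sum_{e\ni v}r_v(e)\log\frac{r_v(e)}{p_v(e)}$.
This is the excess log loss of $p$ when the truth is~$r$,
with all conditioning events weighted equally.

\begin{cor*}
Let $p$ be non-zero everywhere.
If some block has slack below~1,
there is a pair $p'$ with $\KL(r\|p')<\KL(r\|p)$ for every compatible~$r$.
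Otherwise, no pair $p'\neq p$ has $\KL(r\|p')\leq\KL(r\|p)$ for every compatible~$r$.
\end{cor*}

The proofs are in \S\S\ref{sec:nec}--\ref{sec:cor}.
The main step is to decompose a pair into deterministic conditionals without long cycles.
For this we adapt the cycle contraction used for optimum branchings
by \citet{chu1965} and \citet{edmonds1967}.
Our deterministic pieces can be seen as matching forests,
whose polytope was described by \citet{giles1982}.
That description has extra variables for matched edges,
and constraints indexed by odd families of sets.
Theorem~\ref{thm:crit} shows that neither is needed here.

\subsection{Proof of necessity: Ensembles have Slack above One}
\label{sec:nec}

Averaging preserves matching zeroes, and slack is concave and continuous.
For both statements, it therefore suffices to show that
a compatible pair has $\sigma(U)>1$ on every block.

Let $q$ be the joint, so that $p_v(e)=q(e)/q(v)$.
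Order $U$ by non-decreasing marginal $q(v)$.
For each $e\subseteq U$, the maximum $w(e)$ is attained at the earlier end of~$e$.
Hence
\[
\sigma(U)=\sum_{v\in U}\Bigl(1-\sum_{u\in U\textrm{ later than }v}p(u|v)\Bigr),
\]
where $u$ ranges over the side opposite to~$v$.
Every term is non-negative, and the last vertex $z$ contributes~1.

Choose $v\neq z$ in $U$ on the same side as~$z$.
If its term is positive, we are done.
Otherwise, $p(u|v)>0$ for some later $u\in U$,
and $u\neq z$ because it lies on the other side.
Then $p(v|u)>0$ with $v$ earlier than~$u$, so the term of $u$ is positive.

\subsection{Proof of sufficiency: Slack above One gives an Ensemble}
\label{sec:suff}

For the induction, we allow graphs with parallel edges,
and with edges that have only one end.
A \textit{choice} $f$ assigns an incident edge $f(v)$ to each vertex.
An edge is a \textit{root} if it is chosen by all of its ends.
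A choice is \textit{rooted} if, from every vertex,
following the chosen edges eventually reaches a root.

\begin{lem}
In a finite graph, let $k_v(e)\geq0$ be given for each edge $e$ and each end $v$ of~$e$.
Suppose every non-empty vertex set $U$ satisfies
\begin{equation}
\sum_{e\,:\,e\cap U\neq\emptyset}\;\min_{v\in e\cap U}k_v(e)\geq1.
\label{eqn:cover}
\end{equation}
Then for any costs $c_v(e)\geq0$, some rooted choice $f$ has
$\sum_vc_v(f(v))\leq\sum_{v}\sum_{e\ni v}c_v(e)k_v(e)$.
\label{lem:rooted}
\end{lem}

\begin{proof}
We use induction on the number of vertices.
By~\eqref{eqn:cover}, $\sum_ek_v(e)\geq1$ for each~$v$.
Subtracting $\min_ec_v(e)$ from all costs at $v$
therefore lowers the right-hand side at least as much as the left.
So we may assume that each $v$ has an edge $f_0(v)$ of cost zero.
If $f_0$ is rooted, we are done. This includes the case of a single vertex.

Otherwise, following $f_0$ leads round a cycle,
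whose vertex set $Z$ has at least two elements.
Merge $Z$ into one vertex~$z$,
so that edges within $Z$ become one-ended, and set
\[
k'_z(e)=\min_{v\in e\cap Z}k_v(e),\qquad c'_z(e)=\sum_{v\in e\cap Z}c_v(e).
\]
Other values are unchanged.
Each instance of~\eqref{eqn:cover} in the new graph is an instance in the old graph.
Also, $c'_z(e)k'_z(e)\leq\sum_{v\in e\cap Z}c_v(e)k_v(e)$.
By induction, there is a rooted choice $f'$ whose cost meets the required bound.

Let $e^\star=f'(z)$.
Define $f$ to equal $f'$ outside~$Z$,
to choose $e^\star$ at every end of $e^\star$ in~$Z$,
and to equal $f_0$ on the rest of~$Z$.
It has the same cost as~$f'$.
A walk under $f$ that is in $Z$ follows the cycle
to an end of $e^\star$, and then takes~$e^\star$.
So walks under $f$ follow walks under~$f'$,
and every root of $f'$ is a root of~$f$.
Hence $f$ is rooted.
\end{proof}

Now fix a bipartite graph $G$ on $\X\cup\Y$ without isolated vertices.
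Let $C_G$ be the convex hull of the compatible pairs whose support is exactly~$G$.
We identify each choice in $G$ with a deterministic pair.

Every rooted choice $f$ lies in the closure of~$C_G$.
To see this, give each root depth $d(e)=0$.
If $e=\{v,u\}$ is chosen by $v$ alone, let $d(e)=1+d(f(u))$.
These depths are well-defined and less than~$|V|$.
Give the unchosen edges of $G$ depth~$|V|$.
At each vertex~$u$, the edge $f(u)$ is then the unique incident edge of least depth.
The joint $q(e)\propto\tau^{d(e)}$ on $G$
has conditionals that converge to $f$ as $\tau\to0^+$.

Next, let $p$ be supported within $G$, with slack at least~1 on all blocks,
and hence on all non-empty sets.
Then $p$ is a convex combination of rooted choices.
If it were not, some linear cost would be strictly smaller at $p$ than at every rooted choice.
All conditionals are normalised, so adding a constant makes the costs non-negative
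without affecting this comparison.
That contradicts Lemma~\ref{lem:rooted} with $k=p$.
Thus $p$ lies in the closure of~$C_G$.
Taking $G$ complete proves the second statement of Theorem~\ref{thm:crit}.

Finally, suppose $p$ has matching zeroes and slack above~1 on all blocks,
and let $G$ be its support.
Consider the affine space of arrays that are supported within $G$ and sum to~1 at each vertex.
All points of this space near $p$ are pairs with slack above~1 on all blocks.
So, within this space, $p$ is interior to the closure of~$C_G$.
A convex set in finite dimensions has the same interior as its closure,
and therefore $p\in C_G$.

\begin{rem*}
By Carath\'eodory's theorem, $2|\X||\Y|$ members always suffice.
Many members can be necessary.
Take a cycle through $k\geq2$ values of each variable,
where each vertex gives probability $1-\frac1k$ to its successor
and $\frac1k$ to its predecessor.
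The whole cycle has slack~2, a path on $j$ vertices has slack $1+\frac{j-1}{k}$,
and slack adds over components.
So the pair is ensemble compatible.
In any member, the forward end of the edge with greatest joint probability
gives probability at least $\frac12$ to its predecessor.
Each weight $\lambda_i$ is therefore at most $\frac2k$,
and at least $\frac k2$ members are needed.
\end{rem*}

\subsection{Proof: Slack below One allows a Uniform Improvement}
\label{sec:cor}

This is the standard projection argument for proper scoring rules \citep{predd2009}.
Let $Q$ be the closed convex hull of the compatible pairs,
which Theorem~\ref{thm:crit} describes.

If $p\notin Q$, let $p'$ minimise $\KL(\cdot\|p)$ over~$Q$.
The Pythagorean inequality for projection onto a convex set \citep{csiszar1975} gives
$\KL(r\|p)\geq\KL(r\|p')+\KL(p'\|p)$ for all $r\in Q$,
and the last term is positive.

If $p\in Q$, suppose $\KL(r\|p')\leq\KL(r\|p)$ for every compatible~$r$.
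Taking $r$ uniform shows that $p'$ is non-zero.
The difference of the two sides is linear in~$r$, so the inequality extends to~$Q$.
At $r=p$ it gives $\KL(p\|p')\leq0$, and so $p'=p$.

\section{The Succinct Ensemble Compatibility Problem}
\label{sec:nonzero}

We now let $\X$ and $\Y$ be sets of the form $\{0,1\}^n$.
Following \citet{emerson2026}, a conditional is encoded by a \textit{tractable circuit}.
This is an arithmetic circuit that outputs a numerator and a denominator,
and whose node values have bit length bounded by the circuit size.
Any polynomial-time rule for computing the probabilities
can be compiled into such a circuit in polynomial time.
The inputs are promised to be normalised.

\begin{thm}
For pairs that are encoded by tractable circuits and are non-zero everywhere,
ensemble compatibility is PSPACE-complete.
\label{thm:nonzero}
\end{thm}

The two bounds are proved in \S\ref{sec:nonzero-upper} and \S\ref{sec:nonzero-lower}.
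Both rest on the fact that minimising slack is a minimum cut problem.
The difficulty in the upper bound is that a slack is a sum of exponentially many fractions,
so it can differ from~1 by a doubly exponentially small amount.
Rounding alone will not decide the problem.
However, for non-zero pairs, the sets of nearly minimal slack are almost totally ordered,
which lets us recover an exact minimiser from rounded data.

\subsection{Proof of upper bound: Non-zero Ensemble Compatibility is in PSPACE}
\label{sec:nonzero-upper}

We use two published results.
First, iterated addition, iterated multiplication and division of binary integers
can be done in logarithmic space \citep{hesse2002}.
Second, perfect matching in bipartite graphs on $N$ vertices has uniform circuits
of size $N^{O(\log N)}$ and depth $O(\log^2N)$ \citep{fenner2016}.
The size of a maximum bipartite matching is therefore computable in polylogarithmic space.
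On exponentially long inputs whose bits are recomputed on demand,
any fixed composition of these procedures runs in polynomial space.

\begin{lem}
Let $D>0$ and $W(e)\geq0$ be integers, and let $R\subseteq V'\subseteq V$.
Form a bipartite graph with $W(e)$ copies of each edge $e\subseteq V'$ on the left,
and $D$ copies of each vertex of $V'\setminus R$ on the right,
joined according to incidence.
If its maximum matching has size $\nu$, then
\[
\min_{R\subseteq U\subseteq V'}\Bigl(D|U|-\sum_{e\subseteq U}W(e)\Bigr)
=D|R|+\nu-\sum_{e\subseteq V'}W(e).
\]
\label{lem:match}
\end{lem}

\begin{proof}
By the defect form of Hall's theorem,
the number $\sum_{e\subseteq V'}W(e)-\nu$ of unmatched left vertices
is the greatest excess of a left set over its neighbourhood.
The largest left set whose neighbours are all copies of vertices in $U\setminus R$
consists of the copies of the edges within~$U$.
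So this excess is $\max_U\bigl(\sum_{e\subseteq U}W(e)-D|U\setminus R|\bigr)$.
\end{proof}

Let $b$ be the total circuit size and $\eta=2^{-b}$, so that $w(e)\geq\eta$ for every edge.
Let $D=2^{b+3}|\X||\Y|$ and $W(e)=\lfloor Dw(e)\rfloor$.
The rounded slack $\tilde\sigma(U)=|U|-\frac1D\sum_{e\subseteq U}W(e)$ satisfies
$\sigma\leq\tilde\sigma\leq\sigma+\eta/8$.
By Lemma~\ref{lem:match}, we can minimise it in polynomial space,
with specified vertices forced in or out.

For any sets $U,U'$, we have
\begin{equation}
\sigma(U)+\sigma(U')-\sigma(U\cup U')-\sigma(U\cap U')
=\sum_{e\textrm{ joining }U\setminus U'\textrm{ to }U'\setminus U}w(e).
\label{eqn:submod}
\end{equation}
The analogous identity for $\tilde\sigma$ shows that
its constrained minimisers are closed under intersection.
We can test membership in the least one,
since an unforced vertex belongs to it iff forcing that vertex out raises the minimum.

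Fix a set $R$ with two elements on each side,
and let $U^\star$ minimise $\sigma$ over all $U\supseteq R$.
Call $U\supseteq R$ \textit{good} if $\sigma(U)\leq\sigma(U^\star)+\eta/8$.
For good $U$ and~$U'$, the left-hand side of~\eqref{eqn:submod} is at most $\eta/4$.
So no edge joins $U\setminus U'$ to $U'\setminus U$.
If both differences are non-empty, they must therefore lie in one and the same side.
In other words,
\begin{equation}
\textrm{two good sets that differ on both sides are nested.}
\label{eqn:nested}
\end{equation}

Call a good set a \textit{rival} if it differs from $U^\star$ on both sides.
By~\eqref{eqn:nested}, each rival is a subset or a superset of~$U^\star$.
We can exclude all rivals by forcing at most four vertices.

If some rival is a subset, take a maximal such rival~$U_0$,
and let $I\subseteq U^\star\setminus U_0$ contain one vertex from each side.
By~\eqref{eqn:nested}, any good set containing $I$ strictly contains~$U_0$,
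so it is not a rival below~$U^\star$.
Similarly, if some rival is a superset, take a minimal such rival~$U_1$,
and let $O\subseteq U_1\setminus U^\star$ contain one vertex from each side.
Any good set avoiding $O$ is strictly contained in~$U_1$,
so it is not a rival above~$U^\star$.
Where there is no rival of the relevant kind, let $I$ or $O$ be empty.

Let $M$ be the least minimiser of $\tilde\sigma$
subject to $R\cup I\subseteq M\subseteq V\setminus O$.
Then $\sigma(M)\leq\tilde\sigma(M)\leq\tilde\sigma(U^\star)\leq\sigma(U^\star)+\eta/8$.
So $M$ is good and is not a rival,
which means that it agrees with $U^\star$ on one side.
Given one side $S=U^\star\cap\X$, an optimal other side is
\[
(R\cap\Y)\cup\Bigl\{y\ \Big|\ \sum_{x\in S}w(\{x,y\})>1\Bigr\},
\]
and symmetrically if the side in $\Y$ is given.

The algorithm iterates over all $R$, and all $I$ and $O$ of size at most two
with $O$ disjoint from $R\cup I$.
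For each, it completes each side of $M$ in this way,
and compares the slack of the two resulting blocks with~1, using exact arithmetic.
Some block it examines has minimum slack.
By Theorem~\ref{thm:crit}, the pair is ensemble compatible iff all these slacks exceed~1.

\subsection{Proof of lower bound: Non-zero Ensemble Compatibility is PSPACE-hard}
\label{sec:nonzero-lower}

A \textit{succinct network} has nodes $0,\dots,2^m-1$,
two distinct terminals $s$ and~$t$,
and a tractable circuit giving a rational capacity $c(u,v)\geq0$ for all $u\neq v$.
A cut is a set of nodes containing $s$ but not~$t$,
and its value is the total capacity leaving it.
We write $[\cdot]$ for the indicator of a condition.

\begin{lem}
From a succinct network and a rational $\theta>0$,
we can construct in polynomial time tractable circuits
for a pair with matching zeroes, with the following properties.
If every cut has value above~$\theta$, every block has slack above~1.
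If some cut has value below~$\theta$, some block has slack below~1.
\label{lem:network}
\end{lem}

\begin{proof}
Scale $\theta$ and the capacities by a power of two so that $\theta\leq10^{-3}$,
and then cap all capacities at~$3\theta$.
This affects neither case.

\textit{Reducing the degree.}
Replace each node $u$ by a directed ring with arcs
$x_{u,v}\to y_{u,v}\to x_{u,v+1}$, for $v$ modulo~$2^m$, each of capacity~$3\theta$.
Whenever $c(u,v)>0$, add an arc $x_{u,v}\to y_{v,u}$ of that capacity.
The new graph is bipartite, all in-degrees and out-degrees are at most~2,
and no two arcs join the same two vertices.
Add isolated vertices until each side has $N=2^{2m+1}-2$.
We call all these vertices \textit{ordinary}.

Let $s^\star=x_{s,0}$ and $t^\star=y_{t,0}$, and define
\[
\kappa(U)=(\textrm{capacity leaving }U)+2\theta[s^\star\notin U]+2\theta[t^\star\in U].
\]
A set that splits a ring or misplaces a terminal has $\kappa\geq2\theta$.
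On all other sets, $\kappa$ gives exactly the original cut values.
So $\min\kappa>\theta$ in the first case of the lemma, and $\min\kappa<\theta$ in the second.

\textit{Defining the pair.}
Add four \textit{hub} vertices, $h_1,h_3\in\X$ and $h_2,h_4\in\Y$, with indices modulo~4.
For ordinary~$v$, let $r(v)\in\{h_1,h_2\}$ and $g(v)\in\{h_3,h_4\}$
be the hub vertices on the opposite side.
Choose a power of two $\delta$, of polynomial bit length,
that is at most every non-zero capacity and satisfies $12N\delta\leq\theta$.
Let $\beta=(1-\theta-12N\delta)/4$.
The non-zero probabilities are as follows.
\begin{itemize}
\item For an arc $u\to v$ of capacity $c$, let $p(v|u)=c$ and $p(u|v)=\delta$.
The one exception is the ring arc into $t^\star$, where $p(u|v)=\delta+2\theta$.
In every case $p(u|v)\leq p(v|u)$.
\item For ordinary $v$ of in-degree $j$, let
\[
p(v|r(v))=3\delta,\qquad
p(v|g(v))=3\delta+2\theta[v=s^\star],\qquad
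p(g(v)|v)=(3-j)\delta.
\]
Let $p(r(v)|v)$ be the mass remaining at~$v$, which is at least $1-9\theta\geq0.99$.
\item Let $p(h_{i-1}|h_i)=\beta\geq0.24$.
Let $p(h_{i+1}|h_i)$ be the mass remaining at~$h_i$,
which is at least $1-\beta-3N\delta-2\theta\geq0.74$.
\end{itemize}
These values are normalised, have matching zeroes, and are computable in polynomial time.
We evaluate slack using the second expression in~\eqref{eqn:slack}.

\textit{Blocks that omit a hub vertex.}
If $U$ has two or three hub vertices, it meets at least three edges of the hub cycle,
and contains some $h_i$ without $h_{i+1}$.
Its slack is at least $0.74+2(0.24)>1$.
If it has exactly one, the two hub edges at that vertex contribute at least~$0.98$.
There is also an ordinary $v\in U$ on the same side,
and $r(v)\notin U$, which adds at least~$0.99$.
If it has none, each of its four or more vertices contributes at least~$0.99$.
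All these blocks have slack above~1.

\textit{Sets that contain the hub.}
Every such $U$ is a block, and the hub cycle contributes~$4\beta$.
Assign to each ordinary $v$ its incoming arcs and its two edges to the hub.
If $v\in U$, these contribute
\[
j\delta+2\theta[v=t^\star]+3\delta+(3-j)\delta=6\delta+2\theta[v=t^\star].
\]
If $v\notin U$, they contribute $6\delta+2\theta[v=s^\star]$,
plus the capacity of the arcs from $U$ to~$v$.
Summing over the $2N$ ordinary vertices gives
\[
\sigma(U)=4\beta+12N\delta+\kappa(U)=1-\theta+\kappa(U).\qedhere
\]
\end{proof}

Now take the configuration graph of a polynomial-space machine,
with unit capacities, where $s$ is the initial configuration
and $t$ is the unique accepting configuration.
Its minimum cut is at least~1 if the machine accepts, and 0 otherwise.
Apply Lemma~\ref{lem:network} with $\theta=\frac12$.
All the resulting probabilities are multiples of $1/D$,
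for a known power of two $D$ of polynomial bit length.
So the least slack of a block is at least $1+1/D$ if the machine accepts,
and at most $1-1/D$ otherwise.

Mix this pair with the uniform pair, giving the latter weight $1/(2D|V|)$.
The result is non-zero everywhere,
and by~\eqref{eqn:perturb} no slack changes by more than $1/(2D)$.
By Theorem~\ref{thm:crit}, it is ensemble compatible iff the machine accepts.

\section{Succinct Ensemble Compatibility with Zeroes}
\label{sec:zero}

When zeroes are allowed, the right-hand side of~\eqref{eqn:submod} can vanish,
and sets of nearly minimal slack need not be nested.
The complexity then depends on how the probabilities are written.

\begin{thm}
For pairs encoded by tractable circuits, ensemble compatibility is EXP-complete.
If the input also includes a common denominator for all the probabilities, written in binary,
it is PSPACE-complete.
\label{thm:zero}
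\end{thm}

The proof is in \S\ref{sec:zero-upper} and \S\ref{sec:zero-lower}.
A minimum cut can evaluate a boolean circuit
if each gate outweighs all later ones,
an idea due to \citet{goldschlager1982}.
For exponentially many gates, these weights need exponentially many digits,
which a tractable circuit cannot output.
We instead write each weight as a sum of short fractions with prime denominators.
\citet{wojtczak2018} uses prime denominators in a similar way for knapsack problems.
The remaining obstacle is that we can only compute the numerators in polynomial space.
We leave that computation to the network itself.

\subsection{Proof of upper bound: Ensemble Compatibility is in EXP}
\label{sec:zero-upper}

Let $D$ be a common denominator and $W(e)=Dw(e)$.
By Theorem~\ref{thm:crit}, it suffices to compare the zeroes,
and to apply Lemma~\ref{lem:match} for each $R$ with two elements on each side.
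If $D$ is part of the input, this takes polynomial space, as in \S\ref{sec:nonzero-upper}.

In general, write out both tables and let $D$ be the product of all their denominators.
Merging the copies in Lemma~\ref{lem:match} expresses $\nu$
as a maximum flow with capacities $W(e)$ and $D$ in binary.
This takes time polynomial in the size of the tables,
and hence exponential in the size of the circuits.

\subsection{Proof of lower bound: Ensemble Compatibility is EXP-hard}
\label{sec:zero-lower}

The instances in \S\ref{sec:nonzero-lower} have a short common denominator,
so only EXP-hardness remains.
Fix a language in EXP and an input.
We construct a succinct network whose minimum cut is above $\theta$ if the input is accepted,
and below $\theta$ otherwise.
Lemma~\ref{lem:network} and Theorem~\ref{thm:crit} then complete the reduction.

\textit{From a computation to an objective.}
The usual tableau construction gives a boolean circuit with
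exponentially many gates $1,\dots,K$ in topological order,
where gate $K$ outputs~1 iff the input is accepted.
Each gate is a constant or has two predecessors.
Its predecessors and its function $g_i$ can be computed from $i$ in polynomial time.

Introduce variables $z_{i,0},z_{i,1}\in\{0,1\}$ for each gate.
Call them \textit{correct} if $z_{i,a}=1$ exactly when gate $i$ has value~$a$.
Define
\[
\varphi_i=1+z_{i,0}+z_{i,1}-2\sum_\alpha z_{i,g_i(\alpha)}\prod_jz_{j,\alpha_j}
\quad(i\leq K),
\qquad
\varphi_{K+1}=z_{K,1}-z_{K,0},
\]
where $j$ ranges over the predecessors of gate~$i$, and $\alpha$ over assignments to them.
Each $\varphi_i$ is at least~$-7$.
If all earlier gates are correct and gate $i$ has value~$a$,
then $\varphi_i=1-z_{i,a}+z_{i,1-a}$.
This is 0 if gate $i$ is correct, and at least~1 otherwise.

Let $P=16(K+1)$, and let $L$ be the product of the primes up to~$P$.
Chebyshev's bound gives $L\geq2^{P/2}>16^{K+1}$.
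Set
\[
\Phi=\sum_{i=1}^{K+1}\omega_i\varphi_i,\qquad\omega_i=\frac{16^{K+1-i}}{L}.
\]
If $i$ is the first incorrect gate, then $\Phi\geq\omega_i(1-\frac7{15})>0$.
If all gates are correct, then $\Phi=1/L$ for an accepted input, and $\Phi=-1/L$ otherwise.
So $\min\Phi$ is positive for an accepted input and negative otherwise.

Replace each product indexed by $(i,\alpha)$ with a new boolean variable,
constrained to be at most each of its factors.
These products have negative coefficients, so the minimum is unchanged.
We now have $\Phi=a_0+\sum_va_vz_v$, with at most $6K$ variables,
subject to constraints of the form $z_v\leq z_{v'}$.
Each coefficient, including $a_0$, is $A_v/L$ for an integer $A_v$ with $|A_v|<L$.

\textit{From long coefficients to short fractions.}
For each prime $d\leq P$, let $n_{v,d}\in\{0,\dots,d-1\}$
be the residue of $A_v(L/d)^{-1}$ modulo~$d$.
By the Chinese remainder theorem, $\sum_dn_{v,d}L/d\equiv A_v\pmod L$.
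So $n_{v,1}=a_v-\sum_{d\textrm{ prime}}n_{v,d}/d$ is an integer, of magnitude at most~$P$.
With $n_{v,d}=0$ for composite~$d$, we have
\[
\Phi=\sum_{d=1}^P\frac1d\Bigl(n_{0,d}+\sum_vn_{v,d}z_v\Bigr).
\]

Rewrite each negative term $-nz_v$ as $n(1-z_v)-n$.
The constant in each bracket is then between $-B$ and~$P$, where $B=(6K+1)P$.
Let $\theta=BP=\sum_{d=1}^P Bd/d$. Then
\begin{equation}
\Phi+\theta=\sum_{d=1}^P\sum_\ell n(\ell,d)\,\frac{\ell}{d},
\label{eqn:terms}
\end{equation}
where $\ell$ ranges over the expressions $1$, $z_v$ and $1-z_v$,
and each $n(\ell,d)$ is an integer between 0 and~$2BP$.

Call $(\ell,d,j)$ a \textit{term} for $1\leq j\leq2BP$,
and call it \textit{active} if $j\leq n(\ell,d)$.
Terms have names of polynomial length.
By the arithmetic results quoted in \S\ref{sec:nonzero-upper},
some deterministic polynomial-space machine decides which terms are active.
We may assume it has a unique accepting configuration.

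\textit{From short fractions to a network.}
Take terminals $s,t$ and a node for each variable,
reading a cut $U$ as the assignment $z_v=[v\in U]$.
For each constraint $z_v\leq z_{v'}$, add an arc $v\to v'$ of capacity~$2\theta$.
Each expression $\ell$ equals $[u\in U,\ u'\notin U]$ for a pair of nodes $(u,u')$,
namely $(s,t)$, $(v,t)$ or $(s,v)$ respectively.

For each term $(\ell,d,j)$, add a private copy
of the configuration graph of the machine on that term.
Join $u$ to the initial configuration, and the accepting configuration to~$u'$.
Give all these arcs capacity~$1/d$.
Capacities in the whole network can be computed in polynomial time,
since this only requires checking one step of the machine.

Fix the assignment, and minimise over the placement of one term's private nodes.
If $u\notin U$, placing them all outside $U$ costs nothing.
If $u'\in U$, placing them all inside costs nothing.
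Otherwise $\ell=1$.
For an inactive term, placing just the reachable configurations inside costs nothing.
For an active term, there is a path from $u$ to~$u'$,
and the least cost is $1/d$, achieved by cutting the arc out of~$u$.

By~\eqref{eqn:terms}, the cheapest cut for an assignment satisfying the constraints
has value exactly $\Phi+\theta$.
A cut violating a constraint has value at least~$2\theta$.
The minimum cut is therefore above $\theta$ for an accepted input
and below $\theta$ otherwise, as required.

\section{Local Structure of Ensemble Constraints}
\label{sec:local}

The hard instances above depend on large blocks and very small margins.
This section shows that large blocks cannot be responsible for a large distance from the ensembles.
We assume $|\X|=|\Y|$.

\begin{thm}
Let $k\geq1$, and suppose every block with at most $k$ elements on each side has slack at least~1.
Then mixing the pair with the uniform pair, giving the latter weight $1/k$,
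makes it ensemble compatible.
\label{thm:local}
\end{thm}

\begin{proof}
Take a block with $i$ elements on one side and $j\leq i$ on the other.
Under the uniform pair, its slack is $i+j-ij/|\X|\geq i$.
By concavity, its slack under the mixture is at least $(1-\frac1k)\sigma(U)+\frac ik$.
If $i\leq k$, this is at least $1+\frac1k$, since $\sigma(U)\geq1$ and $i\geq2$.
If $i>k$, it exceeds~1, since $\sigma(U)\geq0$.
The mixture has no zeroes, so Theorem~\ref{thm:crit} applies.
\end{proof}

The resulting distance of at most $1/k$ is optimal up to a constant factor.
Consider a deterministic pair that moves round disjoint cycles,
each through $k+1$ values of each variable.
The slack of a set is the number of steps that leave it,
so the hypothesis of Theorem~\ref{thm:local} holds.
A whole cycle has slack~0, so by~\eqref{eqn:perturb}
every ensemble compatible pair is further away than $1/(2k+2)$.

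\begin{thm}
Let a pair be encoded by tractable circuits, and let $k\geq4$ be fixed or given in unary.
Suppose the pair is promised either to be ensemble compatible,
or to be further than $1/k$ from every ensemble compatible pair.
Deciding whether it is ensemble compatible is co-NP-complete.
\label{thm:gap}
\end{thm}

\begin{proof}
In the second case, Theorem~\ref{thm:local} gives a block
of at most $2k$ elements with slack below~1.
This can be checked in polynomial time, and no such block exists in the first case.

For hardness, take a boolean formula,
and give each assignment its own two values of $x$ and two values of~$y$.
On this block, let the conditionals be uniform if the assignment satisfies the formula,
and a deterministic four-cycle otherwise.
A tautology gives a compatible pair.
A falsifying assignment gives a block of size~4 and slack~0,
so by~\eqref{eqn:perturb} every ensemble compatible pair is further away than~$\frac14$.
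\end{proof}

\section{Discussion}

If incoherence is to be expected in flexible models,
it is useful to know when it indicates a defect.
For non-zero conditionals, Theorem~\ref{thm:crit} and its Corollary draw this line exactly.
When all blocks have slack above~1,
the predictions are optimal under log loss for some forecaster who is uncertain which joint is true.
When some block has slack below~1,
other predictions do better whichever joint is true.
This interpretation applies when the conditioning events are fixed by the user or a benchmark.
If they are sampled from the unknown joint,
they carry evidence about it, and the forecaster should update the ensemble weights.

Replacing the loop equations by these inequalities raises the complexity of exact testing,
from co-NP to PSPACE without zeroes, and from PSPACE to EXP with them.
On the other hand, by Theorem~\ref{thm:local},
any substantial failure can be demonstrated with a few of the model's own predictions.
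For instance, on any two values of $x$ and two values of~$y$,
the four numbers $\max\{p(x|y),p(y|x)\}$ must sum to less than~3.

Two questions remain open.
For $k\times k$ tables, the worst-case number of ensemble members
lies between $k/2$ and $2k^2$, and we do not know its order of growth.
Also, Lemma~\ref{lem:rooted} relies on each point belonging to just two conditionals,
so three or more variables will need a different argument.

\end{document}
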